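# Sharp Consistency Conditions for Divergence Estimation via Block Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai, Kulkarni, and Verdú estimated the divergence between two finite-alphabet sources by segmenting a joint Burrows–Wheeler transform. They proved convergence in probability for Markov sources and segments of length $n^{1/2+\eta}$. We show that on their class of sources the estimator is strongly consistent if and only if the segment length $w(n)$ tends to infinity and is $o(n)$. We then let one source be stationary ergodic and the reference source be $\psi$-mixing. Under an integrability assumption, we identify the condition on the pair that governs consistency. When the reference source has positive continuous conditional probabilities, $\log\log n$ is the exact threshold on $w(n)$ for strong consistency over all ergodic sources. A further result needs no mixing. The two realizations may be arbitrarily dependent, and the segments may be chosen from the data.**

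***Index Terms*—Block sorting, Burrows–Wheeler transform, cross entropy, divergence estimation, ergodic sources, $\psi$-mixing, strong consistency.**

## I. Introduction

The entropy rate of every finite-alphabet ergodic source can be estimated from one realization. Divergence is harder, because the probabilities of one source must be learned on strings that are typical for another.

We consider two stationary sources $X$ and $Z$ on a finite alphabet $\chi$, with unknown laws $p$ and $q$. From realizations $\boldsymbol x=x_1^n$ and $\boldsymbol z=z_1^n$ we wish to estimate

$$D(q\|p)=S(q\|p)-H(q),\qquad S(q\|p)=\lim_{n\to\infty}-\frac1nE\log p(Z_1^n). \tag{1}$$

Here $H(q)$ is the entropy rate, and logarithms are natural.

Ziv and Merhav [14] estimated the cross term $S$ for Markov sources by parsing $\boldsymbol z$ into phrases found in $\boldsymbol x$. Barnfield, Grondin, Pozzoli, and Raquépas extended their theorem to a class of decoupled sources that includes regular $g$-measures [1]. They also treated hidden Markov pairs with a modified parsing [2].

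A second approach uses waiting times. Kontoyiannis [11] proved its strong consistency for $\psi$-mixing $p$, and Cristadoro, Degli Esposti, Jakšić, and Raquépas [6] replaced mixing by weaker decoupling conditions. All these results assume that $X$ and $Z$ are independent. The assumption matters: if $\boldsymbol z=\boldsymbol x$, both kinds of estimate of $S$ tend to zero.

Cai, Kulkarni, and Verdú [5] gave two estimators that tolerate dependence. One uses context tree weighting with a known bound on the memory; see [13] for a recent convergence rate. The other builds on their entropy estimator [4] and cuts the output of the Burrows–Wheeler transform (BWT) [3] into segments of length $w(n)$. Theorem 1 of [5] shows that it converges in probability under three assumptions:

- both sources are irreducible aperiodic Markov sources with no transition of probability one;
- $D(q\|p)<\infty$;
- $w(n)=n^{1/2+\eta}$ with $0<\eta<1/2$.

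To our knowledge, this has remained the best guarantee for that estimator. In this paper we prove the following about the same estimator, for every joint law of $X$ and $Z$.

1. On the class of [5], it converges almost surely whenever $w(n)\to\infty$ and $w(n)/n\to0$. Both conditions are necessary, even for convergence in probability.
2. Suppose $p$ is $\psi$-mixing with positive continuous conditional probabilities. Then the same two conditions give convergence in probability for every ergodic $q$. Convergence is almost sure if $w(n)/\log\log n\to\infty$, and this can fail if $w(n)=O(\log\log n)$.
3. For general $\psi$-mixing $p$ and nonatomic ergodic $q$, under an integrability assumption, a differentiability condition on the pair is necessary and sufficient for consistency under all admissible segmentations.
4. If $w(n)/\log n\to\infty$, mixing can be replaced by conditional probabilities that are bounded below and continuous $q$-almost everywhere.

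The positive results also hold for data-dependent segmentations with bounded segment sizes, as defined in Section II-C. Waiting times, which need independence, cover some $\psi$-mixing sources that are excluded here. An example shows that this limitation belongs to the estimator itself.

The main difficulty is that, when segments are short, many of them have wrong statistics, and a dependent $\boldsymbol z$ might concentrate on those. We show that, with high probability, no individual sequence can do so (Lemma 2).

Section II describes the estimator. Section III proves the main theorem, and Section IV treats sources without mixing. Section V shows that the conditions on the segment length are sharp.

## II. The Block-Sorting Estimator

### A. Contexts and the Joint BWT

Contexts are written with the most recent symbol first. Let $\#$ be an end-of-file symbol, larger than all letters, and order $\Omega=(\chi\cup\{\#\})^{\mathbb N}$ lexicographically. The contexts of $x_t$ and $z_i$ are

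$$c_t=x_{t-1}\cdots x_1\#\#\cdots,\qquad \zeta_i=z_{i-1}\cdots z_1\#\#\cdots .$$

The joint BWT of the reversed sequences lists the $2n$ symbols in order of context. A tie can only involve one symbol from each sequence, and may be broken either way.

We extend both processes to negative times and write $\omega_i=Z_{i-1}Z_{i-2}\cdots$. We regard $p$ and $q$ as the laws on $\Omega$ of the infinite pasts. For a word $u$ and a set $I\subset\Omega$, put $uI=\{u\omega:\omega\in I\}$ and $[u]=u\Omega$. The cylinder of depth $k$ containing $\omega$ is $[\omega]_k$. We write $p(a|I)=p(aI)/p(I)$, and $q(a|\omega)$ for the conditional law of $Z_1$ given $\omega_1=\omega$.

### B. The Estimator

Cut the sorted list into consecutive segments. For a segment $J$, let $|J|$ be the number of its symbols that come from $\boldsymbol x$, and let $\nu(a,J)$ be the number of these that equal $a$. Let $J_i$ be the segment containing $z_i$. For a fixed $\Delta>0$, set

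$$\bar p(a|J)=\frac{\nu(a,J)+\Delta}{|J|+|\chi|\Delta},\qquad \bar S_n=-\frac1n\sum_{i=1}^n\log\bar p(z_i|J_i). \tag{2}$$

Separately, cut the sorted symbols of $\boldsymbol z$ into segments, and let $\hat H_n$ be the length-weighted average of their empirical entropies. The estimator of [5] is $\bar D_n=\bar S_n-\hat H_n$.

### C. Segmentation

A segmentation rule is *admissible* if there are deterministic sequences $w(n)\to\infty$ and $W(n)=o(n)$ such that $w(n)\le|J|\le W(n)$ for every segment. The segments used for $\hat H_n$ must obey the same bounds. The cuts may otherwise depend on the data in any way.

*Uniform* segmentation takes $|J|=w(n)$ and joins the remainder to the last segment. Symbols of $\boldsymbol z$ that fall between two segments go to the earlier one. It is admissible exactly when $w(n)\to\infty$ and $w(n)=o(n)$.

## III. Performance Analysis for Mixing Reference Sources

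Let $\mathcal F_t=\sigma(X_j:j\le t)$. In this section $X$ is not constant and is *$\psi$-mixing*. That is, for some $\psi(s)\to0$,

$$|\Pr(E|\mathcal F_0)-\Pr(E)|\le\psi(s)\Pr(E)\quad\text{a.s., for all }E\in\sigma(X_j:j\ge s).$$

Irreducible aperiodic finite-state Markov chains, and functions of them, are $\psi$-mixing.

Fix a small $\epsilon>0$. The letters $C,c$ denote positive constants that may change from line to line and may depend on the sources, $\Delta$, and $\epsilon$.

### A. Empirical Counts Along an Arbitrary Sequence

Choose $s_0$ with $(1+\psi(s_0))\max_a p([a])<1$. By looking at every $s_0$th symbol, we find $C_1\ge1$ and $\xi<1$ such that

$$\Pr\{X_{t+s}\cdots X_{t+1}=v\mid\mathcal F_t\}\le C_1\xi^s\quad\text{for all }v\in\chi^s. \tag{3}$$

Thus $p$ has no atoms, and $F(\omega)=p\{\omega'\le\omega\}$ maps $\Omega$ onto $[0,1]$. The pseudometric $d(\omega,\omega')=|F(\omega)-F(\omega')|$ satisfies

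$$d(v\omega,v\omega')\le\min\{1,C_1\xi^{|v|}\}\,d(\omega,\omega'). \tag{4}$$

"Mass" will mean $p$-measure. For every interval $I\subset\Omega$ and all $s,t\ge0$,

$$\Pr\{c_{t+s+1}\in I\mid\mathcal F_t\}\le C(\xi^s+p(I)). \tag{5}$$

This is trivial for $s<s_0$. Otherwise, the cylinders of depth $s-s_0+1$ that meet $I$ have total mass at most $p(I)+C\xi^s$, and mixing applies to their union.

Let $N$ be the power of two with $N\le n<2N$. Let $K=O(\log N)$ be the least integer with $C_1\xi^K\le1/N$. Define

$$M_n(a,U)=|\{t\le n:c_t\in U,\ x_t=a\}|,\qquad M_n(U)=\sum_aM_n(a,U).$$

*Lemma 1:* Let $N$ be large and let $U$ be a union of cylinders of depth $K$. Suppose $\Gamma\ge1$ satisfies

$$\sum_{s=0}^{2K-1}\Pr\{c_{t+s+1}\in U\mid\mathcal F_t\}\le\Gamma\quad\text{a.s., for all }t\ge0. \tag{6}$$

Then, with $\mu=p(aU)$, for every $y>0$,

$$\Pr\{\exists n\le2N:\ |M_n(a,U)-n\mu|>\epsilon n\mu+y\}\le C(1+N\mu)e^{-cy/\Gamma}.$$

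The proof is in Appendix A.

Call $\omega\in\Omega$ *$(n,R,T)$-bad* if some letter $a$ and some interval $I\ni\omega$ with $p(I)\le R/N$ satisfy

$$|M_n(a,I)-np(aI)|>\epsilon np(aI)+T. \tag{7}$$

The set of bad points depends on $\boldsymbol x$ only.

*Lemma 2:* There is a constant $R_0$ such that the following hold for large $N$.

a) With probability at least $1-1/N$, no point is $(n,R,T)$-bad for any $n\in[N,2N)$, $R\ge\log^5N$, and $T\ge\sqrt R$.

b) Let $R_0\le R\le\log^5N$ and $T\ge\sqrt R$. With probability at least $1-Ce^{-cT}$, for every $n\in[N,2N)$ and **every** $\boldsymbol z\in\chi^n$, at most $Cn/T$ of the contexts $\zeta_i$ are $(n,R,T)$-bad.

c) The probability in b) improves to $1-Ce^{-cT}/\log^2N$ if contexts in a certain deterministic set $\mathcal X_N$ are not counted. This set is a union of at most $\log^CN$ intervals, each of mass at most $C\log^5N/N$.

*Proof:* We reduce to finitely many intervals, cut $\boldsymbol z$ into blocks that have short descriptions, and take a union bound over all possible blocks.

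*Step 1: Witnesses.* Group consecutive cylinders of depth $K$ into cells of mass between $1/N$ and $3/N$. A *grid interval* is a union of consecutive cells. There are at most $N^2$ grid intervals.

Any interval $I$ lies between the union of the cells it contains and the union of the cells it meets. Passing to either one changes $np(aI)$ by at most $12$. So if $T\ge48$, (7) implies that one of these two grid intervals satisfies (7) with $T/2$ in place of $T$. We call it a *witness* for $\omega$.

Part a) now follows from Lemma 1, with $\Gamma=2K$ and $y=\frac12\log^{5/2}N$, and a union bound over grid intervals and letters.

For the other parts, put $\delta=R/N$. A witness for $\omega$ lies in $\mathcal B(\omega)=\{\omega':d(\omega,\omega')\le2\delta\}$.

*Step 2: Complexity of a context.* Let $\mathcal E_h\subset\Omega$ be the set of eventually periodic points $uv^\infty$ with $|u|+|v|\le h$. Then $|\mathcal E_h|\le C^h$. With $C_2=4C_1/(1-\xi)$, define

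$$\kappa(\omega)=\min\{h\ge1:\ d(\omega,\mathcal E_h)\le C_2\delta\}.$$

This function has four properties:

- (K1) $\kappa(\omega)\le K+1$.
- (K2) $\kappa(a\omega)\le\kappa(\omega)+1$.
- (K3) If $\kappa(\omega)\ge m+2$, then $\mathcal B(\omega)\subset[\omega]_m$.
- (K4) If $1\le|v|<\kappa(\omega)$, then $\mathcal B(\omega)\cap\mathcal B(v\omega)=\emptyset$.

Both endpoints of $[\omega]_m$ belong to $\mathcal E_{m+1}$, which gives (K1) and (K3). Property (K2) follows from (4). If the balls in (K4) met, then $d(\omega,v\omega)\le4\delta$. By (4) we would have

$$d(\omega,v^\infty)\le\sum_{k\ge0}d(v^k\omega,v^{k+1}\omega)\le C_2\delta,$$

and hence $\kappa(\omega)\le|v|$.

*Step 3: Blocks.* Parse the positions of $\boldsymbol z$ from left to right. A block starting at $i$ has *parameter* $h=\kappa(\zeta_i)$. With $\ell=\lfloor h/16\rfloor$, it continues as long as $j\le\min\{n,i+\ell\}$ and $\kappa(\zeta_j)>h/2$.

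Suppose a block has length $b$ and the next block has parameter $h'$. Then $h'\le h+b$ by (K2). Also, either $b>h/16$ or $h'\le h/2$. In both cases $h\le2(h-h')+18b$. Telescoping and using (K1), we obtain

$$\sum_{\text{blocks}}h\le2(K+1)+18n\le20n. \tag{8}$$

*Step 4: Counting.* Take any block with parameter $h$ of any sequence. Select $k$ of its positions $j$, and choose one grid interval inside each $\mathcal B(\zeta_j)$. These intervals are disjoint by (K4). Let $\mathcal U_{h,k}$ be the family of all unions obtained in this way. It is deterministic.

To specify a member, first record a point $e\in\mathcal E_h$ within distance $C_2\delta$ of $\zeta_i$, the letters of the block, and the selected positions. There are at most $C^h$ choices. By (4), $\zeta_j$ is within $C_2\delta$ of the known point $z_{j-1}\cdots z_ie$. So each grid interval lies among $CR$ known cells, and

$$|\mathcal U_{h,k}|\le C^h(CR)^{2k}. \tag{9}$$

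*Step 5: Visits to $U$ do not cluster.* We show that every $U\in\mathcal U_{h,k}$ satisfies (6) with a constant $\Gamma$. By (5), the terms with $s>\ell$ sum to at most

$$C(\ell+1)(\xi^\ell+K\delta)\le C,$$

because $\ell\le K$ and $K^2\delta\to0$. The term $s=0$ is at most one.

Now let $1\le s\le\ell$ and fix $\omega\in\Omega$. We claim that at most $s+1$ words $v\in\chi^s$ satisfy $v\omega\in U$. Taking $\omega=c_{t+1}$ and using (3), the claim bounds the remaining terms by $\sum_s(s+1)C_1\xi^s<\infty$.

Set $z_j=\#$ for $j\le0$, and define $\zeta_j$ accordingly. By (K3), $v\omega\in U$ implies $v\omega\in[\zeta_j]_{3\ell}$ for some $j$ in the block. With $m=j-s$, this gives

$$\zeta_m\in[\omega]_{2\ell},\qquad v=z_{m+s-1}\cdots z_m.$$

Let $m^*$ be the largest index $m$ that arises. At most $s$ of the indices exceed $m^*-s$. For any other index, $r=m^*-m$ lies in $[s,\ell]$, and $z_j=z_{j+r}$ for $m-2\ell\le j<m$. Thus the word $z_{m-2\ell}\cdots z_{m-1}$, which is determined by $\omega$, has period $r$, and $z_m\cdots z_{m+s-1}$ continues it with that period.

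This continuation does not depend on $r$, by an elementary case of the periodicity lemma [9]. Indeed, if $y_1\cdots y_f$ has periods $r,r'\le f/2$, then $y_{f+1-r}=y_{f+1-r-r'}=y_{f+1-r'}$. The two periods therefore prescribe the same next letter, and the extended word retains both. This proves the claim.

*Step 6: Union bound.* Suppose $k$ positions of a block with parameter $h$ have witnesses with the same letter $a$ and the same sign of deviation. The witnesses are disjoint, so their union $U\in\mathcal U_{h,k}$ satisfies

$$|M_n(a,U)-np(aU)|>\epsilon np(aU)+kT/2.$$

By Lemma 1 and (9), the probability that this occurs for some $U$, $a$, and $n$ is at most

$$C^h(CR)^{2k}(1+4kR)e^{-ckT}\le e^{C_3h-2c_1kT}.$$

Here we used $T\ge\sqrt R$ and took $R_0$ large. If $k\ge(C_3+1)h/(c_1T)$, the bound is at most $e^{-h-c_1kT}$. Its sum over such $k\ge1$ and over $h\ge h_0$ is at most $Ce^{-h_0-c_1T}$.

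Outside an event of this probability, every block with parameter $h\ge h_0$ has at most $Ch/T$ bad contexts. With $h_0=1$, (8) gives b).

For c), take $h_0=\lceil2\log\log N\rceil$. By (K2), a context in a block with $h<h_0$ lies within distance $C_2\log^5N/N$ of $\mathcal E_{2h_0}$. Let $\mathcal X_N$ be this neighborhood. □

We also need a fact about $\boldsymbol z$ alone. Its second assertion is a version, uniform over the cuts, of the consistency of the entropy estimator in [4].

*Lemma 3:* Let $q$ be ergodic and let $w(n)\to\infty$. Almost surely, uniformly over partitions of the sorted symbols of $\boldsymbol z$ into at most $n/w(n)$ consecutive pieces $P$,

$$\sum_P\sum_a\Big|\sum_{i\in P}\big(\mathbf 1\{z_i=a\}-q(a|\omega_i)\big)\Big|=o(n). \tag{10}$$

Moreover, $\hat H_n\to H(q)$ almost surely for every admissible segmentation.

The proof is in Appendix B.

### B. Consistency of the Divergence Estimator

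In the next two definitions, $I$ ranges over the intervals of positive mass that contain $\omega$:

$$G(\omega,a)=\sup_I\log\frac1{p(a|I)},\qquad \Lambda(\omega,I)=\sum_aq(a|\omega)\log\frac1{p(a|I)}.$$

Since $p(a|I)$ is a continuous function of the endpoints of $F(I)$, such suprema are measurable. We use two conditions.

**(A)** $p([u])>0$ whenever $q([u])>0$, and $E\,G(\omega_1,Z_1)<\infty$.

**(B)** For $q$-almost every $\omega$, $\Lambda(\omega,I)$ has a limit $\Lambda(\omega)$ as $p(I)\to0$.

Condition (A) plays the role of the maximal inequality in Breiman's proof of the entropy theorem. We do not claim that it is necessary. Under (A) and (B), dominated convergence along $I=[\omega]_k$ and the chain rule show that the limit in (1) exists, with $S(q\|p)=E\Lambda(\omega_1)$.

*Theorem 1:* Let $p$ be $\psi$-mixing and not constant, let $q$ be stationary ergodic, and assume (A). The joint law of the sources is arbitrary.

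a) If (B) holds, then $\bar D_n\to D(q\|p)$ in probability for every admissible segmentation.

b) The convergence in a) is almost sure under any one of the following conditions:

- (i) $w(n)\ge(\log\log n)^{1+\eta}$ for some $\eta>0$ and all large $n$;
- (ii) $G(\omega_1,Z_1)$ is bounded and $w(n)/\log\log n\to\infty$;
- (iii) $q(I)\le Cp(I)^\gamma$ for some $C,\gamma>0$ and all intervals $I$.

c) If $q$ has no atoms and (B) fails, then for some admissible segmentation $\bar D_n$ does not converge in probability.

*Proof:* Part c) is proved in Appendix C. For a) and b), by Lemma 3 it suffices to treat $\bar S_n$. Below, $C_*$ denotes constants that depend neither on $\epsilon$ nor on the truncation level $B$ introduced later.

Put $T(R)=R^\beta$, with $\beta=1/2$ for a) and (iii). For (i), choose $\beta\in[1/2,1)$ with $\beta(1+\eta)>1$. For (ii), put $T(R)=\epsilon R$ instead. In every case $\sqrt R\le T(R)\le\epsilon R$ for large $R$.

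Let $w_N=\min_{N\le n<2N}w(n)$, and apply Lemma 2 to all powers of two $R\ge w_N$. The total failure probability is at most

$$\frac1N+C\sum_{R\ge w_N}e^{-cT(R)},$$

which tends to zero. Under (i) or (ii), $T(w_N)/\log\log N\to\infty$, so this bound is summable over the powers of two $N$. Under (iii), Lemma 2c) gives summability. We work on the complementary events. In b), they occur almost surely for all large $N$.

*Exceptional positions.* Let $R_J$ be the power of two in $[4|J|,8|J|)$. The loss at position $i$ satisfies

$$0\le\lambda_i:=-\log\bar p(z_i|J_i)\le C_*\log R_{J_i}. \tag{11}$$

Call $i$ *exceptional* if $i\le K$ or if $\zeta_i$ is $(n,R_{J_i},T(R_{J_i}))$-bad. The number of exceptional positions and their total loss are both at most

$$CK\log n+Cn\sum_{R\ge w_N}\frac{\log R}{\sqrt R}=o(n), \tag{12}$$

where the sum is over powers of two.

Under (iii) we must add the positions $i>K$ with $\zeta_i\in\mathcal X_N$. For these, $\omega_i$ is within distance $1/N$ of $\mathcal X_N$. Their expected number up to time $2N$ is therefore at most $N^{1-\gamma}\log^CN$. By Markov's inequality and the Borel–Cantelli lemma, their number is eventually at most $N^{1-\gamma/2}$. So the count and the loss remain $o(n)$.

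*Other positions.* Let $I_J^0$ be the smallest interval containing the contexts of all symbols in $J$. Let $I_J$ be the smallest interval that also contains $\omega_i$ for every $z_i$ in $J$ with $i>K$. Then $p(I_J\setminus I^0_J)\le2/N$. Because of ties, $I_J^0$ may contain up to two contexts of $\boldsymbol x$ from outside $J$.

Suppose $J$ contains a nonexceptional position $i$, and write $R=R_J$, $T=T(R)$. Then $p(I_J^0)\le R/N$. Otherwise a subinterval $I\ni\zeta_i$ of mass exactly $R/N$ would satisfy, for small $\epsilon$,

$$|J|+2\ge M_n(I)\ge(1-\epsilon)R-|\chi|T\ge2|J|,$$

which is false for large $n$. So (7) fails for $I_J^0$, and for every $a$,

$$|\nu(a,J)-np(aI_J)|\le\epsilon np(aI_J)+2T.$$

Summing over $a$ gives $\big|np(I_J)-|J|\big|\le C_*\epsilon|J|$. Hence

$$0<p(I_J)\le\frac{2W(n)}n,\qquad |\bar p(a|J)-p(a|I_J)|\le C_*\Big(\epsilon\,p(a|I_J)+\frac TR\Big). \tag{13}$$

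Write $G_i=G(\omega_i,Z_i)$, so that $p(z_i|I_J)\ge e^{-G_i}$. When $T=R^\beta$, we have

$$\lambda_i\le C_*(G_i+1). \tag{14}$$

Indeed, (13) gives either $\bar p(z_i|J)\ge p(z_i|I_J)/2$ or $e^{-G_i}\le C_*R^{\beta-1}$. In the second case (14) follows from (11).

*Averaging.* Fix $B\ge1$, larger than the bound on $G$ in case (ii), and take $\epsilon$ so that $\epsilon e^B$ is small. Put

$$f(a,J)=\min\{B,-\log p(a|I_J)\},$$

with $f=0$ if $p(I_J)=0$. At a nonexceptional position with $G_i\le B$, (13) gives $|\lambda_i-f(z_i,J_i)|\le C_*\epsilon e^B$. Together with (12), (14), and the ergodic theorem, this yields

$$\Big|\bar S_n-\frac1n\sum_if(z_i,J_i)\Big|\le C_*\epsilon e^B+C_*E[G_1\mathbf 1\{G_1>B\}]+o(1). \tag{15}$$

By (10), replacing $f(z_i,J_i)$ with $\sum_aq(a|\omega_i)f(a,J_i)$ changes the average by $o(1)$.

Fix $\sigma>0$. For large $n$ and nonexceptional $i$, this last sum differs from $\Lambda(\omega_i)$ by at most $r(\omega_i)$, where

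$$r(\omega)=\sum_aq(a|\omega)G(\omega,a)\mathbf 1\{G(\omega,a)>B\}+\sup_{I\ni\omega,\ 0<p(I)<\sigma}|\Lambda(\omega,I)-\Lambda(\omega)|.$$

The $o(n)$ exceptional positions contribute $o(n)$ to both sums, since $f$ is bounded and $\Lambda$ is integrable. The ergodic theorem now gives

$$|\bar S_n-E\Lambda(\omega_1)|\le C_*\epsilon e^B+C_*E[G_1\mathbf 1\{G_1>B\}]+E\,r(\omega_1)+o(1).$$

Let $\epsilon\to0$ and $\sigma\to0$, and then $B\to\infty$. By (A), (B), and dominated convergence, the first three terms vanish. □

### C. Markov and Infinite-Memory Sources

*Corollary 1:* Let $q$ be stationary ergodic, let $p$ be nonconstant, and let the segmentation be admissible.

a) Let $p$ be an irreducible aperiodic Markov source of any finite order. Suppose $D(q\|p)<\infty$ and $\sum_k\max_{|u|=k}q([u])<\infty$. Then (A) and (B) hold. If $\max_{|u|=k}q([u])$ decays exponentially, then $\bar D_n\to D(q\|p)$ almost surely. This includes every pair in [5, Theorem 1].

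b) Let $p$ be $\psi$-mixing, with conditional probabilities given the past that are positive and continuous on $\chi^{\mathbb N}$. Then $\bar D_n\to D(q\|p)$ in probability, and almost surely if $w(n)/\log\log n\to\infty$.

c) If $q=p$ is $\psi$-mixing, then $\bar D_n\to0$ almost surely.

Part b) applies, for example, to an irreducible aperiodic Markov chain observed through a memoryless channel with positive entries. Continuity then follows from exponential forgetting of the filter [12].

*Proof:* a) Let $m$ be the order of $p$. Choose $\tau\in(0,1)$ such that every cylinder of depth $k$ has mass zero or at least $\tau^k$. Finiteness of $D$ gives the first half of (A).

For $k\ge m$, call a cylinder of depth $k$ *extreme* if it is the first or last one of positive mass within its cylinder of depth $m$. There are at most $2|\chi|^m$ extreme cylinders of each depth. So the least depth $k(\omega)\ge m$ at which $[\omega]_k$ is not extreme has finite mean under $q$.

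An interval $I\ni\omega$ either stays inside $[\omega]_m$, in which case $p(a|I)=p(a|[\omega]_m)$, or contains an extreme cylinder of depth $k(\omega)$ inside $[\omega]_m$. Only the first case is possible when $p(I)<\tau^{k(\omega)}$, which gives (B). In both cases $p(Z_1|I)\ge\tau^{k(\omega_1)+1}$ almost surely, which gives (A).

An interval of mass less than $\tau^k$ meets at most two cylinders of depth $k$ and positive mass. Exponential decay therefore gives (iii), an inequality that already appears in [5, eq. (83)].

b) Here $G$ is bounded and every cylinder over $\chi$ has positive mass. By stationarity, $q$-almost every $\omega$ is either constant or not eventually constant. Fix such an $\omega$ and any $k$. On each side of $\omega$, either $[\omega]_k$ has positive mass or $\Omega$ has none. So intervals of small mass around $\omega$ lie in $[\omega]_k$ up to a null set. Continuity gives (B), and (ii) applies.

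c) Condition (iii) is trivial, and (B) is Lebesgue's differentiation theorem. The set $\{\omega:G(\omega,a)>y\}$ is a union of intervals with $p(aI)<e^{-y}p(I)$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence $\Pr\{Z_1=a,\ G(\omega_1,a)>y\}\le2e^{-y}$, which gives (A). □

## IV. Reference Sources Without Mixing

When segments are longer than logarithmic, a martingale argument controls all of them at once.

*Theorem 2:* Let $q$ be stationary ergodic and let $p$ be stationary. Suppose the conditional probabilities of $p$ have a version $g$ with $g(a|\omega)\ge\tau>0$ on $\chi\times\chi^{\mathbb N}$ that is continuous at $q$-almost every $\omega$. Then $\bar D_n\to D(q\|p)$ almost surely, for every joint law and every admissible segmentation with $w(n)/\log n\to\infty$.

*Proof:* We may assume $|\chi|\ge2$. Let $\pi_t$ be the infinite past of $X_t$. Choose $K=O(\log n)$ with $(1-\tau)^K\le n^{-4}$. Two given contexts of $\boldsymbol x$ agree to depth $K$ with probability at most $n^{-4}$. So, almost surely for large $n$, the symbols of $\boldsymbol x$ in any segment are exactly those whose contexts lie in some interval $U$ made of cylinders of depth $K$. There are $n^{O(1)}$ such intervals.

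By Hoeffding's lemma, applied conditionally at each time,

$$E\exp\Big(\theta\sum_{t\le n:\,c_t\in U}\big(\mathbf 1\{X_t=a\}-g(a|\pi_t)\big)-\frac{\theta^2}8M_n(U)\Big)\le1.$$

Take $\theta=\pm4\epsilon$. The probability that $M_n(U)\ge w(n)$ and the sum exceeds $\epsilon M_n(U)$ in absolute value is at most $2e^{-2\epsilon^2w(n)}$. Hence, almost surely and uniformly over segments,

$$\bar p(a|J)=\frac1{|J|}\sum_{x_t\text{ in }J}g(a|\pi_t)+o(1). \tag{16}$$

In particular, the losses are eventually bounded.

Fix $k<m$, and consider only cylinders over $\chi$. By the martingale law of large numbers, every word of length $m$ has lower frequency at least $\tau^m$ in $\boldsymbol x$. Since $W(n)=o(n)$, eventually no segment spans a whole cylinder of depth $m$.

Call $\omega$ *interior* if, on each side, either $[\omega]_k$ contains a cylinder of depth $m$ beyond $[\omega]_m$, or there is no cylinder of depth $k$ beyond $[\omega]_k$. If $i>m$ and $\omega_i$ is interior, then every $x_t$ in $J_i$ with $t>k$ has $\pi_t\in[\omega_i]_k$. By (16), $\bar p(z_i|J_i)$ then differs from $g(z_i|\omega_i)$ by at most the oscillation of $g$ on $[\omega_i]_k$, plus $o(1)$.

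As in Corollary 1b), $q$-almost every $\omega$ is interior for large $m$. Apply the ergodic theorem, then let $m\to\infty$ and $k\to\infty$. We obtain $\bar S_n\to-E\log g(Z_1|\omega_1)$. This equals $S(q\|p)$, because $p(a|[\omega]_k)\ge\tau$ converges to $g(a|\omega)$ at every point of continuity. Lemma 3 completes the proof. □

## V. Necessity of the Conditions

The threshold $\log\log n$ below parallels Devroye's condition [7] for pointwise convergence of nearest neighbor regression with independent samples.

*Theorem 3:* Let $p$ be the fair coin source, and use uniform segmentation with $w(n)\le n$.

a) If $w(n)\not\to\infty$, then $\bar D_n$ is not consistent in probability for an independent copy $Z$ of $X$.

b) If $w(n)/n\not\to0$, then $\bar D_n$ is not consistent in probability for some Markov source $q$ with positive transition probabilities.

c) If $w(n)\to\infty$ and $w(n)=O(\log\log n)$, and $q$ emits only zeros, then almost surely $\bar D_n\not\to D(q\|p)$.

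*Proof:* a) Pass to a subsequence on which $w$ is constant. Along it, $\bar D_n$ is bounded. Unless $z_1^{i-1}=x_1^{i-1}$, the distribution $\bar p(\cdot|J_i)$ is determined by $\boldsymbol x$ and $z_1^{i-1}$. Hence $E\bar S_n\ge\log2-o(1)$.

By invertibility of the BWT, the sorted version of $\boldsymbol z$ takes each value with probability at most $(n+1)2^{-n}$. Hoeffding's inequality then shows that $\hat H_n$ tends in probability to the mean empirical entropy of $w$ fair bits, which is less than $\log2$. Thus $\liminf E\bar D_n>0=D(q\|p)$ along the subsequence.

b) Pass to a subsequence with $w(n)\ge\alpha n$, where $\alpha>0$. Equation (16) uses only the lower bound on segment lengths, so $\bar S_n\to\log2$.

Let $Z_i$ be $Z_{i-m-1}$ flipped independently with probability $1/4$. Then $H(q)<\log2$ does not depend on $m$, and any $m+1$ consecutive symbols are uniform. Each cylinder of depth $m$ thus holds asymptotically $2^{-m}n$ symbols of $\boldsymbol z$, half of them ones. At most $1/\alpha$ of these cylinders are cut. By concavity, $\liminf\hat H_n\ge(1-2^{-m}/\alpha)\log2$, which exceeds $H(q)$ for large $m$.

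c) Here $D=\log2$ and $\hat H_n=0$. Almost surely the longest run of zeros in $\boldsymbol x$ has length $O(\log n)$. So all but $O(\log n)$ symbols of $\boldsymbol z$ lie in the first segment $J$, and

$$\bar D_n=-\log\bar p(0|J)+o(1). \tag{17}$$

Starting from a large $n_1$, put $r_j=\lfloor\log_2(n_j\log n_j)\rfloor$ and $n_{j+1}=n_j+2r_j$. Let $E_j$ be the event that a one followed by $r_j$ zeros occurs within positions $n_j+1,\dots,n_{j+1}$. The $r_j$ possible placements are mutually exclusive, so

$$\Pr(E_j)=r_j2^{-r_j-1}\ge\frac{n_{j+1}-n_j}{4n_j\log n_j},\qquad\sum_j\Pr(E_j)=\infty.$$

Write $w=w(n_{j+1})$. Fix $\beta\in(0,1/2)$ such that $2\beta w\le\log_2\log n_j-2$ for large $j$. Let $I_j$ be an initial grid interval with $n_jp(I_j)=(1-\beta)w+O(1)$. Let $A_j\in\mathcal F_{n_j}$ be the event

$$|M_{n_j}(a,I_j)-(1-\beta)w/2|\le\beta w/8\quad\text{for }a=0,1.$$

By (5) and Lemma 1, $\Pr(A_j)\to1$. The ratio of $\sum_{j\le k}\mathbf 1_{A_j}\Pr(E_j)$ to $\sum_{j\le k}\Pr(E_j)$ therefore tends to one in mean, so the first series diverges almost surely. Since $E_j$ is independent of $\mathcal F_{n_j}$, Lévy's conditional Borel–Cantelli lemma shows that $A_j\cap E_j$ occurs infinitely often.

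On $A_j\cap E_j$, the new run supplies at least $2\beta w$ contexts that begin with at least $\log_2n_j$ zeros. These lie in $I_j$. So at time $n_{j+1}$ the interval $I_j$ holds at least $w$ contexts of $\boldsymbol x$, including all those of the first segment.

Every context in $I_j$ begins with at least $\frac12\log_2n_j$ zeros, so only $O(1)$ of the new ones have their context there. The first segment thus contains at most $(1/2-3\beta/8)w+O(1)$ ones. Consequently $\bar p(0|J)\ge1/2+\beta/4$ infinitely often, and (17) proves c). □

The following example shows that (B) cannot be dropped, even for the segment lengths of [5].

*Example:* Let $q$ emit only zeros. After a one followed by exactly $k$ zeros, let $p$ emit a zero with probability $1/3$ if $k$ is even and $2/3$ if $k$ is odd. This source is a function of an irreducible aperiodic three-state chain, and $G\le\log3$. Summing geometric series gives

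$$p(0|[0^k])=\begin{cases}5/12,&k\text{ even},\\ 8/15,&k\text{ odd}.\end{cases}$$

Take $w(n)=\lfloor n^{3/4}\rfloor$ and $n_k=\lceil p([0^k])^{-4}\rceil$. By Lemma 2a), $M_{n_k}(a,[0^k])\sim n_kp(a[0^k])$ almost surely. The symbols of $\boldsymbol x$ in the first segment thus agree, up to $o(w)$ of them, with those whose context is in $[0^k]$. As in (17), $\bar D_{n_k}$ tends to $\log(12/5)$ along even $k$ and to $\log(15/8)$ along odd $k$.

## Appendix A

We prove Lemma 1. Put $L=2K$, $e_s=\mathbf 1\{c_s\in U,\ X_s=a\}$, and $V(t,t')=\sum_{t<s\le t'}e_s$. Telescoping gives

$$e^{\theta V(t,t')}-1=(e^\theta-1)\sum_{t<s\le t'}e_s\,e^{\theta V(s,t')}. \tag{18}$$

Let $|\theta|=\epsilon/(20\Gamma)$. As in Khas'minskii's lemma [10], backward induction on $t$, using (6) and (18), gives

$$\big|E[e^{\theta V(t,t')}\mid\mathcal F_t]-1\big|\le2|e^\theta-1|\Gamma\le\epsilon/5\quad\text{for }t'-t\le L. \tag{19}$$

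Let $V_j=V((j-1)L,jL)$. For $j\ge2$, every term of $V_j$ has mean $\mu$, and $V_j$ depends only on symbols after time $(j-2)L+K$. The variable $e^{\theta V_j}-1$ has constant sign. So once $\psi(K)\le\epsilon/5$, mixing together with (18) and (19) gives

$$\big|E[e^{\theta V_j}-1\mid\mathcal F_{(j-2)L}]-\theta L\mu\big|\le\epsilon|\theta|L\mu. \tag{20}$$

The partial products of $\exp\{\theta(V_j-L\mu)-\epsilon|\theta|L\mu\}$ over even $j\ge2$ therefore form a supermartingale. The same holds for odd $j\ge3$.

Put $y'=y/6$. We may assume $y'\ge1/|\theta|$, since otherwise the lemma is trivial. By the maximal inequality, outside an event of probability $4e^{-|\theta|y'}$,

$$\Big|\sum_{j=2}^m(V_j-L\mu)\Big|\le\epsilon(m-1)L\mu+2y'\quad\text{for all }m.$$

Next, apply Markov's inequality to $e^{|\theta|V_j}-1$, using (19) for $j=1$ and (20) for $j\ge2$. Outside an event of probability $C(1+N\mu)e^{-|\theta|y'}$, we have $V_j\le y'$ for all $j\le\lceil2N/L\rceil$. Also, $L\mu\le\Gamma\le y'$ by (6). The first block and the last incomplete block thus add at most $4y'$ to the deviation. □

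## Appendix B

We prove Lemma 3. The counting step is the usual source coding argument for the BWT [4], [8]. For a partition $\mathcal P$, let $h(\mathcal P)$ be the length-weighted average of the empirical entropies of its pieces.

Let $m=o(n)$. There are at most $\binom{n+m|\chi|}{m|\chi|}=e^{o(n)}$ tables of letter counts for at most $m$ pieces. Each table is realized by at most $e^{nh(\mathcal P)}$ sorted strings. A sorted string and the rank of $\zeta_{n+1}$ determine $\boldsymbol z$ [3]. So at most $e^{n\alpha+o(n)}$ sequences admit such a partition with $h(\mathcal P)\le\alpha$. The Shannon–McMillan–Breiman theorem and the Borel–Cantelli lemma give

$$\liminf_n\ \min_{|\mathcal P|\le m}h(\mathcal P)\ge H(q)\quad\text{a.s.} \tag{21}$$

Fix $k$, and let $H_k=H(Z_{k+1}|Z_1^k)$. Refine $\mathcal P$ to $\mathcal P'$ by cutting wherever the first $k$ symbols of the context change. This adds $O(1)$ cuts. Let $q_i=q(\cdot|[\omega_i]_k)$ for $i>k$, and let $q_i$ be uniform for $i\le k$. On each piece $P$ of $\mathcal P'$, $q_i$ has a constant value $q_P$. If $\hat q_P$ is the empirical distribution of $P$, then

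$$\sum_{P\in\mathcal P'}\frac{|P|}nD(\hat q_P\|q_P)=-\frac1n\sum_i\log q_i(z_i)-h(\mathcal P')=H_k-h(\mathcal P')+o(1). \tag{22}$$

By (21), this is at most $H_k-H(q)+o(1)$. By Pinsker's inequality, Jensen's inequality, and the ergodic theorem, the left side of (10) divided by $n$ is at most

$$\sqrt{2(H_k-H(q))}+E\big\|q(\cdot|[\omega_1]_k)-q(\cdot|\omega_1)\big\|_1+o(1).$$

The first two terms vanish as $k\to\infty$, which proves (10).

Finally, (22) is nonnegative, so $h(\mathcal P')\le H_k+o(1)$. If the pieces have length at most $W(n)$, then $h(\mathcal P)-h(\mathcal P')=O(W(n)/n)$. Letting $k\to\infty$ and using (21) gives $\hat H_n\to H(q)$. □

## Appendix C

We prove Theorem 1c). Let $\Lambda^+(\omega)$ and $\Lambda^-(\omega)$ be the upper and lower limits of $\Lambda(\omega,I)$ as $p(I)\to0$. Both are integrable by (A). Since (B) fails, $E\Lambda^-(\omega_1)<E\Lambda^+(\omega_1)$.

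Only countably many fibers of $F$ have more than one point, and each fiber meets the support of $p$ in at most two points. Since $q$ is nonatomic and carried by that support, we may use $F$ to identify $\Omega$ with $[0,1]$ up to null sets. Lebesgue's differentiation theorem and Vitali's covering theorem hold for nonatomic measures on the line and arbitrary closed intervals.

For $q$-almost every $\omega$, as $I$ shrinks to $\omega$,

$$\frac1{q(I)}\int_I\Lambda(\omega',I)\,q(d\omega')-\Lambda(\omega,I)=\sum_a\big(q(a|I)-q(a|\omega)\big)\log\frac1{p(a|I)}\longrightarrow0.$$

Indeed, if $q(a|\omega)>0$, the logarithm is at most $G(\omega,a)<\infty$. If $q(a|\omega)=0$, the term is at most the $q$-average over $I$ of the integrable function $q(a|\cdot)G(\cdot,a)$, which tends to zero.

The $q$-average of $\Lambda^+$ over $I$ also tends to $\Lambda^+(\omega)$. So almost every point lies in arbitrarily short intervals with

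$$\Big|\int_I\big(\Lambda(\omega',I)-\Lambda^+(\omega')\big)\,q(d\omega')\Big|\le\epsilon q(I).$$

By Vitali's theorem, finitely many disjoint intervals of this kind cover all but an arbitrarily small amount of $q$-measure. Complete them to a finite partition $\mathcal Q$ into intervals of mass in $(0,\epsilon)$, and let $\mathcal Q(\omega)$ be the interval containing $\omega$. By the domination in (A), we can arrange that

$$|E\Lambda(\omega_1,\mathcal Q(\omega_1))-E\Lambda^+(\omega_1)|<2\epsilon. \tag{23}$$

The first expectation is continuous in the cut points, by dominated convergence. We may therefore assume that the intervals of $\mathcal Q$ are unions of cylinders of one fixed depth. If the joint BWT is cut according to $\mathcal Q$, the ergodic theorem gives $\bar S_n\to E\Lambda(\omega_1,\mathcal Q(\omega_1))$ almost surely. The same construction applies to $\Lambda^-$.

Choose partitions $\mathcal Q_r$ with $\epsilon=1/r$, using $\Lambda^+$ for even $r$ and $\Lambda^-$ for odd $r$. At sample size $n$ use $\mathcal Q_{r(n)}$, where $r(n)$ increases to infinity in unit steps. If it does so slowly enough, then with probability tending to one:

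- every segment satisfies $\sqrt n\le|J|\le2n/r(n)$;
- $\bar S_n$ is within $3/r(n)$ of the corresponding value $E\Lambda^\pm(\omega_1)$.

When the size bounds fail, use uniform segments of length $\lceil\sqrt n\rceil$ instead. Always use those segments for $\hat H_n$. This rule is admissible, and $\bar S_n$ has two different subsequential limits in probability. Since $\hat H_n\to H(q)$, $\bar D_n$ does not converge in probability. □
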